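# A Randomized Approximation Scheme for Multi-Item Dynamic Pricing with Fading Memory and Aggregate Cross-Item Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer prices $n$ items over $T$ periods. The layered-graph method of Cohen, Gupta, Kalas and Perakis solves this problem in time exponential in $n$, even when all items share one reference price. We remove the exponential dependence on both the number of items and the memory, at the cost of an arbitrarily small error. In our model, each item has its own seasonality and its own non-increasing weights on past prices. Items interact through a fixed number of category-wide indices and a virtual reference price. Profits and index contributions, per unit of item weight, must be bounded and Lipschitz with a fixed constant. No concavity is needed.

For every fixed $\epsilon>0$, a randomized polynomial-time algorithm returns a plan whose expected profit per period is within $\epsilon$ of optimal. The plan exactly satisfies separating periods, markdown rules, and item-level and category-level limits on price changes. The main tool is a sampling theorem: a number of items independent of $n$, $T$ and the memory represents the category simultaneously for all trajectories of the indices. The result depends on the structure of the business rules. If they may be arbitrary layered graphs, no such scheme exists unless 3SAT has a randomized $N^{O(\log\log N)}$-time algorithm.

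*Key words:* Dynamic Pricing, Multiple Items, Layered Graph, Reference Price Model, Approximation Scheme

## 1. Introduction

A price cut on one brand of coffee lowers the later sales of that brand and shifts the current sales of its competitors. A category manager therefore faces a problem that is coupled both across time and across items.

Cohen et al. (2020) represent this problem as a maximum weighted path in a layered graph. With a price ladder $\mathcal Q_p$ and memory $m$, their runtime is $T|\mathcal Q_p|^{n(m+1)}$. Their *virtual reference price*, with a ladder $\mathcal Q_r$, reduces it to $T|\mathcal Q_p|^{n+1}|\mathcal Q_r|$. They report that a typical category has 30 to 250 items, so they also assume that it splits into small blocks with no cross-item effects between them. This assumption fails under logit demand, and whenever demand depends on the average price in the category. This leads to our question: *can a category in which all items interact be priced near-optimally, under business rules, in time polynomial in the number of items, the horizon and the memory?*

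We give a positive answer when cross-item effects pass through aggregates and sensitivities are bounded. The algorithm builds one small block from the largest items and a random sample of the others. It solves this block by a longest path computation and keeps the resulting trajectory of the aggregates. A linear program then prices the remaining items against that trajectory.

The difficulty is overfitting. There are exponentially many trajectories, and the sampled items choose the one that suits them best. A union bound requires a sample of size proportional to $T$, which makes the graph exponential again. Most of the paper is devoted to showing that a sample of constant size is enough.

### 1.1. Contributions

- *An approximation scheme for any number of items and any memory.*

  We assume non-increasing memory weights, a fixed number of indices, and a fixed bound on normalized profits and sensitivities. Under the rules of Section 2.1, we obtain expected additive error $\epsilon$ per period in polynomial time (Theorem 1). This is a $(1-\epsilon)$-approximation when the normalized optimum is at least one. The result extends to cross-price matrices of any rank whose entries are bounded by the item weights (Corollary 1).

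- *A sampling theorem that is uniform in the horizon.*

  In the same model, the required sample size does not depend on $n$ or $T$, even if every item has different time scales of memory and rules (Theorem 2).

- *Hardness results.*

  Under standard complexity assumptions, the scheme cannot be extended to rules given by arbitrary layered graphs, even for two prices and linear demand without memory (Theorem 3). It also cannot be made fully polynomial, or be extended to sparse cross-item effects (Proposition 7).

The exponent of our runtime is very large. The result settles polynomial-time approximability for this model, and we make no claim about practical speed.

### 1.2. Literature Review

Cohen et al. (2017) approximate single-item promotion planning by a linear program, and Cohen et al. (2021) treat multiple items. Their guarantees depend on the demand parameters. The latter paper also solves the unconstrained two-price problem with additive substitution effects. Chen et al. (2017) give exact algorithms for one item with a reference price, under technical conditions. He and Tawarmalani (2024) develop mixed-integer formulations, and Guo et al. (2025) study reference effects under logit demand. Ferreira et al. (2016) simplify a single-period problem by fixing the average price. We must choose an entire trajectory of such averages.

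The closest earlier approximation scheme that we know concerns bounded-memory peak-end demand, where history enters through the last price and the lowest recent price (Cohen-Hillel et al. 2023; see Mišić and Perakis 2019 for an account of the multi-item scheme). We consider weighted sums of arbitrarily many past prices, so neither model contains the other.

Rounding a relaxation with many small agents is a classical idea (Aubin and Ekeland 1976). Liu et al. (2022) use it for dynamic programs coupled by a convex cost of an aggregate. Our objective is not concave in the aggregate, and finding the aggregate is the hard part. Bayraktar et al. (2022) and Anand et al. (2024) sample agents in mean-field control with statistically identical agents. Sampling and low-rank approximation are also standard for dense combinatorial problems (Arora et al. 1999, Frieze and Kannan 1999, Alon et al. 2003).

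Three further ideas come from other fields. Cohen and Strauss (2003) write decaying memory as a mixture of sliding windows. Our Gaussian comparison follows the contraction arguments of Bartlett and Mendelson (2002) and Maurer (2016). Our main hardness proof reads a tensor code in small space, in the spirit of Gupta et al. (2024).

**Structure of the paper.** Section 2 states the model and the main theorem. Section 3 builds a graph for each item, and Section 4 proves the sampling theorem. Section 5 presents the algorithm, Section 6 gives the hardness results, and Section 7 concludes.

## 2. Model and Assumptions

Item $i$ has a weight $w_i>0$, which measures its size, and $\sum_iw_i=1$. Its price $p^i_t$ is chosen from a finite ladder $\mathcal Q_i\subset[0,1]$. Prices may be rescaled separately for each item, and may be on a logarithmic scale. We write $\langle a_t\rangle$ for the average of $a_t$ over $t=1,\dots,T$.

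A *kernel* is a sequence $\beta_1\ge\dots\ge\beta_T\ge0$ with sum at most one. Each item has a kernel $\beta^i$, and the category has a kernel $\alpha$. The reference prices, the vector of indices and the virtual reference price are
$$
r^i_t=\sum_{k<t}\beta^i_kp^i_{t-k},\qquad z_t=\sum_iw_i\zeta^i_t(p^i_t,r^i_t),\qquad v_t=\sum_{k<t}\alpha_kz_{t-k},
$$
where $\zeta^i_t$ takes values in $[0,1]^D$. For example, $\zeta^i_t(p,r)=p$ makes $z_t$ the average price. Item $i$ earns $w_i\pi^i_t$ in period $t$, and the retailer maximizes
$$
\Pi(p)=\sum_iw_i\big\langle\pi^i_t(p^i_t,r^i_t,z_t,v_t)\big\rangle. \tag{1}
$$
Costs, seasonality and the effects of prices before period 1 are included in $\pi^i_t$ and $\zeta^i_t$.

### 2.1. Business Rules

A price path $x$ has a *change* at $t\ge2$ if $x_t\neq x_{t-1}$. Let $N(x)$ be its number of changes. We impose the following rules from Cohen et al. (2020).

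1. *Limited number of price changes.* $N(p^i)\le L_i$.
2. *Separating periods.* Any two change times of item $i$ differ by at least $S_i\ge1$.
3. *Markdown.* For a specified set of items, possibly empty, prices are non-increasing in time.
4. *Category limit.* $\sum_iN(p^i)\le L_0$.

We may assume that $L_i,S_i\le T$ and $L_0\le nT$. Constant prices are always feasible. The optimal value of (1) is denoted by $\mathrm{OPT}$.

### 2.2. Assumptions

**Assumption 1.** For a constant $\Lambda\ge1$, we have $|\pi^i_t|\le\Lambda$, and $\pi^i_t$ and $\zeta^i_t$ are $\Lambda$-Lipschitz in the $\ell_1$ norm, for $p\in\mathcal Q_i$, $r\in[0,1]$ and $z,v\in[0,1]^D$. The data are rational, and the functions can be evaluated in polynomial time.

For simplicity we treat evaluations as exact. Rounding them to precision $\delta$ changes every objective in Section 5.1 by $O(\delta)$.

With bounded coefficients, seasonality and price ratios, the model includes linear, log-linear and log-log demand, with symmetric or asymmetric reference effects. Exponential smoothing corresponds to $\beta^i_k=(1-\theta_i)\theta_i^{k-1}$, where $\theta_i$ may be arbitrarily close to one. For logit demand, let $w_i\zeta^i_t$ be the attraction of item $i$. Its market share is then $w_i\zeta^i_t/(a_0+z_t)$, where the outside option $a_0$ is bounded away from zero. A mixture of $D$ logit segments uses $D$ indices.

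**Theorem 1.** *Fix $D$, $\Lambda$ and $\epsilon>0$. Under Assumption 1, there is a randomized algorithm that always returns a plan $p$ satisfying Rules 1–4, with*
$$\mathbb E\,\Pi(p)\ge\mathrm{OPT}-\epsilon .$$
*Its runtime is $(2T)^{g(\epsilon,D,\Lambda)}$, for some function $g$, times a polynomial in the input length whose degree does not depend on $\epsilon$, $D$ or $\Lambda$.*

A natural unit of money is the average profit per period at regular prices. If Assumption 1 holds in this unit, then $\mathrm{OPT}\ge1$ and the algorithm earns at least $(1-\epsilon)\mathrm{OPT}$ in expectation.

## 3. Graphical Representation

Fix $\delta\le1/2$ with $1/\delta$ an integer. In Sections 3–5, the notation $O(\cdot)$ hides constants that depend only on $D$ and $\Lambda$.

We append periods with $\pi=\zeta=0$ until $T$ is a power of two. Feasible plans extend by holding prices constant, and $\Pi$ is rescaled by a factor between $1/2$ and $1$. A *dyadic interval* is an interval obtained from $\{1,\dots,T\}$ by repeated halving.

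### 3.1. Compressing the memory

Call a linear map on sequences *averaging* if its matrix is non-negative, with all row and column sums at most one. Convolution with a kernel is averaging.

For a length $m$, let $c(m)$ be the largest power of two not exceeding $\max(1,\delta m)$. The dyadic intervals of length $c(m)$ are called *cells*. Let $(A_mx)_t$ be $1/m$ times the sum of $x$ over the cells contained in $[t-m,t-1]$.

**Proposition 1.** *For every kernel $\beta$, one can compute lengths $m_1,\dots,m_J\le T$, with $J\le\delta^{-2}$, such that the averaging map $R=\delta^2\sum_jA_{m_j}$ satisfies*
$$\big\langle|(\beta*x)_t-(Rx)_t|\big\rangle\le7\delta\qquad\text{for all }x\in[0,1]^T .$$

*Proof.* Set $\beta_{T+1}=0$ and $\nu_m=m(\beta_m-\beta_{m+1})$. Then $\beta$ is the mixture, with weights $\nu_m\ge0$, of the uniform kernels on $\{1,\dots,m\}$, and $\sum_m\nu_m\le1$.

Round the cumulative sums of $\nu$ down to multiples of $\delta^2$, and let $\tilde\nu$ be the resulting increments. Then $\tilde\nu$ consists of at most $\delta^{-2}$ masses of size $\delta^2$, whose locations we call $m_j$. The cumulative sums of $\nu-\tilde\nu$ lie in $[0,\delta^2)$. Let $\tilde\beta$ be the mixture with weights $\tilde\nu$.

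For a complex number $u$ with $|u|=1$, put $a=|1-u|$ and $B_m=\frac1m\sum_{k=1}^mu^k$. The Fourier transform of $\beta-\tilde\beta$ at $u$ is $\sum_m(\nu_m-\tilde\nu_m)B_m$. If $a=0$, its modulus is at most $\delta^2$. Otherwise,
$$
|B_m|\le\min\Big(1,\frac2{ma}\Big),\qquad |B_{m+1}-B_m|=\frac{|u^{m+1}-B_m|}{m+1}\le\frac a2 .
$$
By summation by parts, the terms with $m\le1/(\delta a)$ contribute at most $\delta^2(1+\frac1{2\delta})\le\delta$. The other terms have $|B_m|\le2\delta$ and contribute at most $4\delta$. Parseval's identity and the Cauchy–Schwarz inequality now give $\langle|((\beta-\tilde\beta)*x)_t|\rangle\le5\delta$.

Finally, $A_m$ omits at most $2(c(m)-1)\le2\delta m$ periods from the moving average of length $m$. This adds an error of at most $2\delta$. $\square$

### 3.2. Repairing a plan

Let $\operatorname{dist}(x,x')$ be the fraction of periods in which two paths differ, and set $M=6\Lambda^2$.

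**Proposition 2.** *(a) For any two plans,*
$$|\Pi(p)-\Pi(p')|\le M\sum_iw_i\langle|p^i_t-p'^i_t|\rangle\le M\sum_iw_i\operatorname{dist}(p^i,p'^i).$$
*This remains true if the kernels are replaced by averaging maps.*

*(b) Suppose that paths with weights summing to one have $N$ changes in total. For any integer $L\ge0$, one can reduce the total to at most $L$ by moving a weighted distance of at most $(N-L)^+/(L+1)$. No new change time is created, and non-increasing paths remain non-increasing.*

*Proof.* (a) Let $a=\sum_iw_i\langle|p^i_t-p'^i_t|\rangle$. Averaging maps do not expand the $\ell_1$ norm. The reference prices therefore move by at most $a$ on weighted average, and each of $z$ and $v$ moves by at most $2\Lambda a$ on average. The profit moves by at most $\Lambda(2a+4\Lambda a)\le Ma$.

(b) While more than $L$ changes remain, the non-constant paths have at least $L+1$ maximal constant segments. One of these has weight times length at most $T/(L+1)$. Overwrite it with the price of an adjacent segment. This removes at least one change and has the stated properties. $\square$

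### 3.3. Constructing the graphs

We simplify the instance in three steps.

1. Keep one price of $\mathcal Q_i$ from each interval $[j\delta,(j+1)\delta)$ that it meets. Moving prices to these representatives preserves the rules and loses at most $M\delta$. A markdown item now has at most $1/\delta$ changes, so we take $L_i\le1/\delta$ for such items.
2. Lower $L_i$, if necessary, so that $L_i\le w_i(L_0+1)/\delta$. In a feasible plan, the items that exceed this bound have total weight at most $\delta$. Making their prices constant loses at most $M\delta$.
3. Replace every kernel, including $\alpha$, by its map from Proposition 1. By the calculation in Proposition 2(a), the profit of every plan changes by $O(\delta)$.

It therefore suffices to solve this *simplified instance* within $O(\delta)$. Until the end of Section 5.1, all notation refers to it. Let $X_i$ be the set of paths of item $i$ that satisfy Rules 1–3, and define
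$$
c_i(x)=\frac{N(x)}{w_i(L_0+1)}\in[0,1/\delta]\qquad(x\in X_i).
$$

The set $X_i$ is the set of source–sink paths of a layered graph $G_i$. A node records the current price, the number of changes so far, and the time since the last change. For each length $m_j$, it also records the price sums over the current cell and the previous $2/\delta$ cells. Each sum takes at most $(T+1)^{1/\delta+1}$ values, so $G_i$ has size $(2T)^{O(\delta^{-4})}$. An arc into layer $t$ determines $p^i_t$ and $r^i_t$, and a node in the last layer determines $c_i$.

## 4. Sampling the Items

Suppose that each item is told the values of the indices, is paid for contributing to them, and is charged for its price changes. A *signal* is any sequence $\sigma$ with
$$\sigma_t=(z_t,v_t,\mu_t)\in\mathcal A=[0,1]^{2D}\times[-M,M]^D .$$
For $\lambda\in[0,M]$, the value of item $i$ is
$$
f_i(\sigma,\lambda)=\max_{x\in X_i}\Big\{\big\langle\pi^i_t(x_t,r_t,z_t,v_t)+\mu_t\cdot\zeta^i_t(x_t,r_t)\big\rangle-\lambda c_i(x)\Big\},\tag{2}
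$$
where $r$ is the reference price generated by $x$. Call item $i$ *light* if $w_i\le\delta^4$ and *heavy* otherwise.

**Theorem 2.** *Consider a simplified instance under Assumption 1. Draw $i_1,\dots,i_d$ independently with probabilities $w_i$, and let*
$$
\Delta=\sup_{\sigma\in\mathcal A^T,\ \lambda\in[0,M]}\Big|\frac1d\sum_{k:\ i_k\text{ light}}f_{i_k}(\sigma,\lambda)-\sum_{i\text{ light}}w_if_i(\sigma,\lambda)\Big| .
$$
*For every $\eta>0$, we have $\mathbb E\Delta\le\eta+C/\sqrt d$, where $C$ depends only on $\eta,\delta,D,\Lambda$.*

We first introduce a class of functions for which a small sample cannot overfit. We then show that each $f_i$ is close to a function in this class.

### 4.1. Formulas

A *formula* on a dyadic interval $I$ is a function of $(\sigma_t)_{t\in I}$ built by finitely many of the following steps. Each step assigns a *size*.

- **(F1)** If $I=\{t\}$, any bounded function $F(\sigma_t)$ is a formula. Its size is $\sup F^2$.
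- **(F2)** If $F'$ and $F''$ are formulas on the two halves of $I$, then $(F'+F'')/2$ is a formula on $I$. Its size is the *maximum* of their sizes.
- **(F3)** If $F_1,\dots,F_k$ are formulas on $I$, and $\phi:\mathbb R^k\to\mathbb R$ is 1-Lipschitz in the maximum norm, then $\phi(F_1,\dots,F_k)$ is a formula on $I$. Its size is the *sum* of their sizes.

**Proposition 3.** *Let $F_1,\dots,F_d$ be formulas on $I$ with total size $K$. Let $\mathcal A'\subset\mathcal A$ be finite, and let $g_1,\dots,g_d$ be independent standard Gaussians. Then*
$$\mathbb E\max_{\sigma\in(\mathcal A')^I}\sum_kg_kF_k(\sigma)\le\sqrt{2K\ln|\mathcal A'|}.$$

*Proof.* We use the Sudakov–Fernique inequality (see Vershynin 2018). It states that if centered Gaussian vectors satisfy $\mathbb E(Y_\sigma-Y_{\sigma'})^2\le\mathbb E(Y'_\sigma-Y'_{\sigma'})^2$ for all $\sigma,\sigma'$, then $\mathbb E\max Y\le\mathbb E\max Y'$. We argue by induction on the total number of construction steps.

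Suppose that some $F_k=\phi(F_{k1},\dots,F_{kl})$ ends with (F3). Then
$$(F_k(\sigma)-F_k(\sigma'))^2\le\sum_j(F_{kj}(\sigma)-F_{kj}(\sigma'))^2 .$$
Replacing $g_kF_k$ by $\sum_jg_{kj}F_{kj}$, with fresh Gaussians, can therefore only increase the expectation. The total size is unchanged and one step has been removed.

If no formula ends with (F3) and $|I|>1$, all of them end with (F2). The signals on the two halves can be chosen separately, so the maximum is the average of two maxima. The induction hypothesis applies to each, with total size at most $K$.

In the remaining case, $|I|=1$ and all formulas are of type (F1). We then have the maximum of $|\mathcal A'|$ centered Gaussians of variance at most $K$, whose mean is at most $\sqrt{2K\ln|\mathcal A'|}$. $\square$

The bound does not involve $|I|$. Moreover, different formulas may apply (F3) at different interval lengths. This is what allows each item to have its own time scales.

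### 4.2. Decoupling

The next statement is a standard duality-gap estimate. We use it once across time and once across items.

**Proposition 4.** *Consider finite sets $X_k$, weights $\omega_k\ge0$, and functions $a_k:X_k\to\mathbb R$ and $y_k:X_k\to[0,1]^J$. Let $\hat y\in\mathbb R^J$, let $\mathcal B\subset\mathbb R^J$ be a compact box, and let $\rho=\max_{\mu\in\mathcal B}\|\mu\|_1$. Define*
$$P(x)=\sum_k\omega_ka_k(x_k)+\min_{\mu\in\mathcal B}\mu\cdot\Big(\sum_k\omega_ky_k(x_k)-\hat y\Big).$$
*Let $\Phi\ge\max P$ be the value of the relaxation in which each $x_k$ is random and $a_k,y_k$ are replaced by their expectations. Then*
$$\Phi=\min_{\mu\in\mathcal B}\Big\{\sum_k\omega_k\max_{x_k}\big(a_k(x_k)+\mu\cdot y_k(x_k)\big)-\mu\cdot\hat y\Big\}.$$
*Independent draws from an optimal relaxed solution satisfy $\mathbb EP(x)\ge\Phi-\rho(\sum_k\omega_k^2)^{1/2}$.*

*Proof.* The identity is the minimax theorem. Under independent draws, every coordinate of $Y=\sum_k\omega_ky_k(x_k)$ has variance at most $\sum_k\omega_k^2$. Replacing $\mathbb EY$ by $Y$ changes the minimum by at most $\sum_j\max_{\mathcal B}|\mu_j|\cdot|Y_j-\mathbb EY_j|$. Since $\mathcal B$ is a box, $\sum_j\max_{\mathcal B}|\mu_j|=\rho$. Taking expectations gives the bound. $\square$

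### 4.3. Nested problems

A *nested problem* on a dyadic interval $I$, with $h\ge0$ levels and integer bound $B$, is defined as follows. There are powers of two $\ell_0\le\dots\le\ell_h=|I|$. The dyadic subintervals of length $\ell_0$ are called *atoms*. Each atom $a$ has a non-empty menu of at most $B$ options $x_a$, and each option has a vector $\psi_a(x_a)\in[0,1]^B$.

For $1\le j\le h$, let $y_j(t)$ be the average of $\psi_a(x_a)$ over the atoms in the dyadic interval of length $\ell_j$ that contains $t$. Let $a(t)$ be the atom containing $t$. The value of the problem is
$$
V(\sigma)=\max_x\frac1{|I|}\sum_{t\in I}u_t\big(x_{a(t)},y_1(t),\dots,y_h(t);\sigma_t\big),
$$
where $|u_t|\le B$ and $u_t$ is $B$-Lipschitz in $(y_1,\dots,y_h)\in[0,1]^{hB}$ in the $\ell_1$ norm. The bound can always be increased by padding $\psi$ with zeros.

**Proposition 5.** *For every $\eta>0$, the function $V$ is uniformly within $\eta$ of a formula whose size is bounded in terms of $h$, $B$ and $\eta$ only.*

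*Proof.* We use induction on $h$, for all $B$ and $\eta$ simultaneously. If $h=0$, then $V$ is a maximum of at most $B$ averages of one-period functions. It is a formula of size at most $B^3$.

Let $h\ge1$. Split $I$ into $N=\ell_h/\ell_{h-1}$ dyadic *parts* $b$, and set $N_0=\lceil(4B^2/\eta)^2\rceil$.

*Case 1: $N<N_0$.* If $h=1$, regard $I$ as one atom with at most $B^{N_0}$ options. The option determines $y_1$, so this is a problem with no levels.

If $h\ge2$, replace $\psi_a$ by a vector with $N$ slots, which holds $\psi_a$ in the slot of the part containing $a$ and zeros elsewhere. Every old average is the sum of the slots of the corresponding new average. In addition, the old $y_{h-1}$ on part $b$ equals $N$ times slot $b$ of the new average over $I$. We can thus delete level $h-1$. After clipping the recovered coordinates to $[0,1]$, we have the same value function with $h-1$ levels and bound $N_0B$.

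*Case 2: $N\ge N_0$.* The objective has the form $\frac1N\sum_bU_b(x_b,y_h)$, where $x_b$ collects the options in part $b$. The vector $y_h$ is also an average over parts of functions of $x_b$. The Lipschitz condition gives
$$
V(\sigma)=\max_{\hat y\in[0,1]^B}\max_x\Big\{\frac1N\sum_bU_b(x_b,\hat y)-B\|y_h-\hat y\|_1\Big\}.
$$
Apply Proposition 4 with $\omega_b=1/N$ and $\mathcal B=[-B,B]^B$. It shows that $V$ is within $B^2/\sqrt N\le\eta/4$ of
$$
\max_{\hat y}\min_{\mu\in\mathcal B}\Big\{\frac1N\sum_bV_b(\sigma;\hat y,\mu)-\mu\cdot\hat y\Big\}.\tag{3}
$$
Here $V_b$ is the value of the problem on part $b$ in which $y_h$ is frozen at $\hat y$ and $\mu\cdot\psi_{a(t)}(x_{a(t)})$ is added to $u_t$. That problem has $h-1$ levels and bound $B+B^2$.

The expression in braces is Lipschitz in $(\hat y,\mu)$, with a constant depending only on $B$. At a cost of $\eta/4$, we restrict both variables to grids whose cardinality depends only on $B$ and $\eta$. At a further cost of $\eta/2$, the induction hypothesis replaces each $V_b$ by a formula. The average over parts is formed by (F2). The max–min over the grids is then one application of (F3), with a bounded number of inputs. $\square$

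### 4.4. The value of an item

**Proposition 6.** *For every item $i$, every $\lambda\in[0,M]$ and every $\eta>0$, the function $f_i(\cdot,\lambda)$ is uniformly within $\eta$ of a formula whose size is bounded in terms of $\eta,\delta,D,\Lambda$ only.*

*Proof.* We drop the index $i$ and write the objective in (2) as
$$H(x)-\theta\,\frac{N(x)}{L+1}.$$
Step 2 of Section 3.3 gives $0\le\theta\le2M/\delta$, where we take $\theta=0$ if $L=0$. Choose $C\ge 2M/\delta$, depending only on $\delta,D,\Lambda$, such that the terms of $H$ are bounded by $C$ and are $C/2$-Lipschitz in $(x_t,r_t)$. Then $|H(x)-H(x')|\le C\operatorname{dist}(x,x')$.

Take $\gamma\le\min(\delta/2,\eta/(10C))$ with $1/\gamma$ an integer, and set $k=2/\gamma^2$.

*Step 1: Atoms and menus.* Let $s=\max(S,T/(L+1))$. Let $\ell$ be the least power of two that is at least $s/\gamma$, or $T$ if that is smaller. Then $\ell\le2s/\gamma$, and $\ell\ge s/\gamma$ unless $\ell=T$. A markdown item has $L+1\le1/\gamma$, and hence $\ell=T$. The atoms are the dyadic intervals of length $\ell$.

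A *piece* is a price path on an atom that obeys Rules 2 and 3 and has at most $k$ internal changes. If $\ell<T$, we also require it to be constant on the first $S$ periods and on the last $S$ periods of the atom. Any concatenation of pieces then obeys Rules 2 and 3.

Divide each atom, viewed as a real interval, into $k/\gamma$ equal subintervals. Call two pieces equivalent if they visit the same sequence of prices and their corresponding changes lie in the same subintervals. Equivalent pieces have the same number of changes and differ in at most $\gamma\ell$ periods. The menu of an atom contains one piece from each class. Its cardinality is bounded in terms of $\gamma$ and $\delta$.

For a concatenation $x$ of menu pieces, let $y(x)$ be its total number of internal changes divided by $L+1$. Define
$$
V(\sigma)=\max_x\Big\{H(x)-\theta y(x)-C\Big(y(x)-\frac L{L+1}\Big)^+\Big\}.
$$

*Step 2: $|V-f|\le4C\gamma$.* There are at most $\gamma(L+1)$ boundaries between atoms. A concatenation therefore satisfies $N(x)/(L+1)\le y(x)+\gamma$. Proposition 2(b), applied to this one path, moves it into $X_i$ by a distance of at most $(y(x)-\frac L{L+1})^++\gamma$, without adding changes. Hence $V\le f+2C\gamma$.

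Conversely, let $x\in X_i$. If $s=S$, every atom has at most $\ell/S+1\le k$ internal changes. Otherwise, the fraction of atoms with more than $k$ internal changes is at most $(L/k)(\ell/T)\le\gamma$. Make $x$ constant on each such atom.

If $\ell<T$, overwrite the first $S$ periods of each atom with the price in its $S$-th period, and treat the last $S$ periods symmetrically. Finally, replace each piece by its representative. These operations move $x$ by at most $\gamma+2\gamma+\gamma$ and do not increase the number of internal changes. The resulting $y$ is at most $N(x)/(L+1)\le L/(L+1)$. Hence $f\le V+4C\gamma$.

*Step 3: Reference prices.* Consider one term $A_m$ of the reference price. Let $W$ be the least power of two that is at least $m/\gamma$, or $T$ if that is smaller. Call the dyadic intervals of length $W$ *windows*. Delete from $(A_mx)_t$ the cells outside the window containing $t$. This affects at most a fraction $\gamma$ of the periods. Doing so for every term changes $r$ by at most $\gamma$ on average, and $V$ by at most $C\gamma$.

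If $W\le\ell$, the truncated term is determined by the piece on the current atom. Suppose that $W>\ell$. A window has at most $4/(\gamma\delta)$ cells. For each cell position in the window, give $\psi_a$ a coordinate equal to $1/\ell$ times the sum of $x$ over the intersection of $a$ with that cell. The window average of this coordinate is the cell sum divided by $W$. The truncated term is thus a sum of such averages, multiplied by $W/m\le2/\gamma$.

Give $\psi_a$ one more coordinate, equal to its number of internal changes times $T/(k\ell(L+1))$. This lies in $[0,1]$, and its average over the horizon is $y(x)/k$.

After clipping the recovered reference price to $[0,1]$, we have a nested problem. Its levels are the window lengths above $\ell$, together with $T$, so there are at most $\delta^{-2}+1$ of them. Its bound depends only on $\gamma,\delta,D,\Lambda$. Its value is within $5C\gamma\le\eta/2$ of $f$. Proposition 5, with accuracy $\eta/2$, completes the proof. $\square$

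*Proof of Theorem 2.* Each $f_i$ is $\Lambda$-Lipschitz in $\max_t\|\sigma_t-\sigma'_t\|_1$ and $1/\delta$-Lipschitz in $\lambda$. Also, $|f_i|\le\Lambda+MD$, because constant paths are feasible and $c_i\ge0$. Choose a finite grid $\mathcal A'\subset\mathcal A$ and a finite grid for $\lambda$ such that rounding changes every $f_i$ by at most $\eta/4$. Their cardinalities depend only on $\eta,\delta,D,\Lambda$.

For each grid value of $\lambda$ and each light item, take a formula $F_{i,\lambda}$ within $\eta/4$ of $f_i(\cdot,\lambda)$. By Proposition 6, these have size at most $K=K(\eta,\delta,D,\Lambda)$. Set $F_{i,\lambda}=0$ for heavy items. Passing to the grids and the formulas changes $\Delta$ by at most $\eta$.

Fix $\lambda$ and a sign, and let
$$Z(\sigma)=\pm\Big(\frac1d\sum_kF_{i_k,\lambda}(\sigma)-\sum_iw_iF_{i,\lambda}(\sigma)\Big).$$
By symmetrization, $\mathbb E\max Z\le\frac2d\mathbb E\max_\sigma\sum_k\xi_kF_{i_k,\lambda}(\sigma)$, where the $\xi_k$ are independent uniform signs. By Jensen's inequality, replacing the signs by Gaussians costs at most a factor $1/\mathbb E|g_1|<3/2$. Proposition 3, applied conditionally on the sample, then gives
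$$\mathbb E\max_\sigma Z(\sigma)\le3\sqrt{2K\ln|\mathcal A'|/d}.$$
For any fixed grid signal $\sigma^0$, we have $(\max Z)^+\le\max Z+|Z(\sigma^0)|$, and $\mathbb E|Z(\sigma^0)|\le(\Lambda+MD+\eta)/\sqrt d$. Summing the resulting bounds on $\mathbb E(\max Z)^+$ over both signs and all grid values of $\lambda$ proves the theorem. $\square$

## 5. Multiple Items

### 5.1. The algorithm

By Theorem 2, we can choose $d\ge\delta^{-4}$, depending only on $\delta,D,\Lambda$, such that $\mathbb E\Delta\le2\delta$. We compare two weighted lists of items.

- The *full* list contains every item, with weight $w_i$.
- The *sampled* list contains every heavy item with weight $w_i$, and every light draw among $i_1,\dots,i_d$ with weight $1/d$. Repeated draws are separate entries.

A *target* is a sequence $\hat z$ with values in $\{0,\delta,\dots,1\}^D$. Let $\hat v$ be the virtual reference price that it generates. For a list with weights $\omega_k$ and paths $x^k\in X_k$, define
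$$
\begin{aligned}
\Psi(x,\hat z)={}&\sum_k\omega_k\big\langle\pi^k_t(x^k_t,r^k_t,\hat z_t,\hat v_t)\big\rangle-M\Big\langle\Big\|\sum_k\omega_k\zeta^k_t(x^k_t,r^k_t)-\hat z_t\Big\|_1\Big\rangle\\
&-M\Big(\sum_k\omega_kc_k(x^k)-\frac{L_0}{L_0+1}\Big)^+ .
\end{aligned}\tag{4}
$$
An *outline* $o$ consists of a target and paths for the heavy items. Let $\Phi(o)$ be the maximum of (4) when the outline is fixed, the light entries use random paths, and their terms $\pi,\zeta,c$ are replaced by expectations. The algorithm is as follows.

1. Draw the sample and maximize $\Psi_{\rm samp}$ exactly. Let $\hat o$ be the outline of the maximizer.
2. Compute path distributions for all light items that attain $\Phi_{\rm full}(\hat o)$.
3. Draw their paths independently. Give the heavy items their paths from $\hat o$.
4. Enforce Rule 4 by Proposition 2(b).

*Proof of Theorem 1. Runtime.* For Step 1, take the layer-by-layer product of the graphs of the at most $\delta^{-4}+d$ entries. Include one more graph, which chooses $\hat z_t$ and stores the cell sums that determine $\hat v_t$. The first two terms of (4) are sums of arc weights, and the third is a weight on the arc into the sink. Step 1 is thus a longest path problem on a graph of size $(2T)^{g'}$, where $g'$ depends only on $\delta,D,\Lambda$.

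In Step 2, all expectations are linear in unit flows on the graphs $G_i$, and the objective is concave and piecewise linear in these flows. This is a linear program with $n(2T)^{O(\delta^{-4})}$ variables and constraints. Step 3 follows a random walk along each flow.

*Feasibility.* Step 3 satisfies Rules 1–3. Step 4 preserves them and enforces Rule 4.

*Profit.* We use three facts.

(i) For the full list, substituting $(\hat z,\hat v)$ for $(z,v)$ changes the profit by at most $2\Lambda\langle\|z_t-\hat z_t\|_1\rangle$. The first two terms of (4) therefore total at most $\Pi(x)$. The last penalty equals $M(\sum_iN(x^i)-L_0)^+/(L_0+1)$, which covers the loss in Step 4 by Proposition 2. The output $p$ thus satisfies $\Pi(p)\ge\Psi_{\rm full}(x,\hat z)$. Conversely, an optimal plan, with its indices rounded to the grid, gives an outline $o^*$ with $\Phi_{\rm full}(o^*)\ge\mathrm{OPT}-O(\delta)$.

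(ii) For a fixed outline, (4) has the form of Proposition 4, up to a constant, with the light entries as agents. The coordinates of $\zeta_t$ have multipliers $\mu_t/T$, with $\mu_t\in[-M,M]^D$. The coordinate $\delta c_k$ has multiplier $-\lambda/\delta$, with $\lambda\in[0,M]$. Hence $\rho=M(D+1/\delta)$. In both lists, the light entries satisfy $\sum_k\omega_k^2\le\delta^4$. Independent rounding therefore loses $O(\delta)$ in expectation.

(iii) The dual expression in Proposition 4 is
$$
\Phi(o)=\min_{\mu,\lambda}\Big\{E(o,\mu,\lambda)+\sum_{k\text{ light}}\omega_kf_k\big((\hat z,\hat v,\mu),\lambda\big)\Big\}.
$$
The term $E$ involves only the heavy items, the target and $L_0$, so it is the same for both lists. Hence $|\Phi_{\rm full}(o)-\Phi_{\rm samp}(o)|\le\Delta$ for *every* outline, including one that depends on the sample.

By the optimality in Step 1 and by (ii),
$$\Phi_{\rm samp}(\hat o)\ge\max\Psi_{\rm samp}\ge\Phi_{\rm samp}(o^*)-O(\delta).$$
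Conditionally on the sample, we obtain
$$
\begin{aligned}
\mathbb E\,\Pi(p)&\ge\Phi_{\rm full}(\hat o)-O(\delta)\ge\Phi_{\rm samp}(\hat o)-\Delta-O(\delta)\\
&\ge\Phi_{\rm samp}(o^*)-\Delta-O(\delta)\ge\mathrm{OPT}-2\Delta-O(\delta).
\end{aligned}
$$
We now average over the sample and take $\delta$ to be a sufficiently small multiple of $\epsilon$. $\square$

### 5.2. Cross-price matrices and blocks

The indices need not be specified in advance. It is enough that the influence of each item on the others be bounded in proportion to its weight.

**Corollary 1.** *Theorem 1 remains valid in each of the following settings.*

*(a) Each $\pi^i_t$ has a further $\Lambda$-Lipschitz argument $e^i_t=\sum_jw_j\Gamma_{ij}p^j_t\in[-1,1]$, where $\Gamma$ is any matrix with $|\Gamma_{ij}|\le1$.*

*(b) There are any number of blocks, each an instance of the model with its own indices. The objective is a weighted average of their profits, and they are linked only by Rule 4.*

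*Proof.* (a) The matrix $(\sqrt{w_i}\,\Gamma_{ij}\sqrt{w_j})$ has Frobenius norm at most one. Its singular value decomposition gives
$$\Gamma_{ij}=\sum_ks_ka_k(i)b_k(j),\qquad\sum_ks_k^2\le1,$$
where the $a_k$ and the $b_k$ are orthonormal families with respect to $w$. Since $s_ka_k(i)=\sum_jw_j\Gamma_{ij}b_k(j)$, we have $|s_ka_k(i)|\le1$. Likewise, $|s_kb_k(j)|\le1$.

Let $\gamma=\min(1,\epsilon/(8\Lambda))$, and keep the terms with $s_k\ge\gamma$. There are at most $\gamma^{-2}$ of them. The remainder has operator norm at most $\gamma$, so deleting it changes $e^i_t$ by at most $\gamma$ on weighted average over $i$.

For each retained term, add the index $z^k_t=\sum_jw_j(1+\gamma b_k(j)p^j_t)/2$. The truncated argument equals $\sum_ks_ka_k(i)(2z^k_t-1)/\gamma$, which we clip to $[-1,1]$. The new instance satisfies Assumption 1 with constants depending only on $\epsilon,D,\Lambda$, and every profit has changed by at most $\epsilon/8$. Apply Theorem 1 with error $\epsilon/2$. The remaining slack allows the decomposition to be computed to polynomially many digits.

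(b) Run the algorithm for each block and each limit $0,\dots,L_0$. Combine the results with the multiple-choice knapsack recursion of Cohen et al. (2020). The outcome is at least as good as the combination that uses the limits of an optimal plan, and that combination has expected loss at most $\epsilon$. $\square$

## 6. Hardness Results

The longest path problem and the linear program in Section 5.1 make sense for any layered graphs $G_i$. One might therefore expect the scheme to accept any item-level rule that can be written as such a graph. The next theorem shows that no scheme does.

**Theorem 3.** *Consider equally weighted items with prices in $\{1,2\}$, zero cost, and demand*
$$3-2\,(\text{own price})+(\text{average price}).$$
*Suppose that the feasible paths of each item are given by an arbitrary layered graph. There is an $\epsilon_0>0$ such that no randomized polynomial-time algorithm returns feasible plans with $\mathbb E\,\Pi\ge\mathrm{OPT}-\epsilon_0$, unless 3SAT instances of length $N$ can be decided in randomized time $N^{O(\log\log N)}$.*

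*Proof.* Write the price as $1+p$ with $p\in\{0,1\}$, and let $z_t$ be the average of the $p^i_t$. An item earns $2+z_t$ if $p=0$ and $2z_t$ if $p=1$. Therefore
$$
\Pi=2-\langle z_t(1-z_t)\rangle=2-\frac1{2n^2}\sum_{i,j}\operatorname{dist}(p^i,p^j).\tag{5}
$$
By the PCP theorem (Arora et al. 1998), for some $\kappa>0$ it is NP-hard to distinguish satisfiable 3SAT instances from those in which every assignment violates at least a fraction $\kappa$ of the clauses. Index the variables by $e\in\{0,1\}^h$, with $1\le h=O(\log N)$. Let $\mathbb F$ be a field whose size $q$ is a power of two with $2h\le q<4h$.

A *word* is a map $y:\mathbb F^h\to\mathbb F$, listed in lexicographic order. We define its *value at $e$* recursively. A word of dimension zero has its single symbol as its value. Otherwise, write $e=(e_1,e')$, and let $y_a$ be the subword with first coordinate $a$. Suppose that there are $u_0,u_1\in\mathbb F$ such that every $y_a$ has value $u_0+au_1$ at $e'$. Then $y$ has value $u_{e_1}$ at $e$. If there are no such $u_0,u_1$, the value is undefined.

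Three properties follow by induction on the dimension.

1. For an assignment $A$, the word $y(a)=\sum_eA(e)\prod_{j:e_j=1}a_j$ has value $A(e)$ at every $e$.
2. Two words with different defined values at the same $e$ differ in at least a fraction $(1-1/q)^h\ge1/2$ of their positions. This is because two different lines agree in at most one point.
3. The value at a fixed $e$ can be computed in one pass, storing $O(1)$ field elements per level of the recursion.

Encode each field element by its binary Hadamard codeword of length $q$, so that different elements differ in half of their bits. A word becomes a price path of length $T=q^{h+1}$.

Create one item for each clause. Its feasible paths encode the words whose values at the variables of the clause are defined, lie in $\{0,1\}$, and satisfy the clause. This set is non-empty by property 1. By property 3, it is described by a layered graph that can be built in time $q^{O(h)}=N^{O(\log\log N)}$.

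If the instance is satisfiable, all items can use the same path, and $\mathrm{OPT}=2$. Conversely, suppose that a plan has $\Pi=2-\epsilon$. By (5), some path $p^j$ has average distance at most $2\epsilon$ from the paths of all items. All but a fraction $16\epsilon$ of the items are then at distance less than $1/8$ from $p^j$. Any two of these are at distance less than $1/4$, so by property 2 they agree on their common variables. Some assignment therefore violates at most a fraction $16\epsilon$ of the clauses.

In the unsatisfiable case, we conclude that $\mathrm{OPT}\le2-\kappa/16$. Take $\epsilon_0=\kappa/64$. In the satisfiable case, Markov's inequality shows that the algorithm exceeds $2-\kappa/16$ with probability at least $3/4$. $\square$

Two other limits of Theorem 1 follow from simple reductions.

**Proposition 7.** *Unless $\mathrm{RP}=\mathrm{NP}$:*

*(a) the runtime in Theorem 1 cannot be made polynomial in both the input length and $1/\epsilon$, even for $D=\Lambda=1$;*

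*(b) Corollary 1(a) fails if $|\Gamma_{ij}|\le1$ is weakened to $\sum_jw_j|\Gamma_{ij}|\le1$, even for $T=1$.*

*Proof.* Let the items be the vertices of a graph, with equal weights and ladder $\{0,1\}$.

(a) Use one period for each edge, and set $L_i=0$. Let $\zeta^i_t=p$ if $i$ is an endpoint of edge $t$, and $\zeta^i_t=0$ otherwise. With $\pi=1/n-|z-1/n|$, the profit is the size of the cut divided by $nT$. Taking $\epsilon=1/(4nT)$ finds a maximum cut with probability at least $3/4$.

(b) Take a cubic graph. Let $e^i$ be the average price of the three neighbors of $i$, and let $\pi=p(1-e)$. The profit is the size of the cut divided by $3n$, and $\mathrm{OPT}\ge1/4$. Maximum cut in cubic graphs is APX-hard (Alimonti and Kann 2000). $\square$

## 7. Conclusion

With fading memory, aggregate cross-item effects and bounded sensitivities, neither the number of items nor the length of the memory prevents near-optimal pricing in polynomial time. The category need not split into small independent blocks. One sampled block determines a near-optimal trajectory of the indices, and a linear program extends it to all items. The proof uses the fact that the rules and memory of each item act, up to a small error, on a bounded number of time scales. Theorem 3 shows that a small graph for each item is not enough.

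Several questions remain. The induction in Proposition 5 gives a very large sample, and we do not know whether a sample polynomial in $1/\epsilon$ suffices. Our results also do not cover unbounded seasonal peaks, time-varying ladders, or price-ordering and exclusivity rules between items.
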